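\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{An exchange proof of the projection theorem for the multi-item
inventory lot-sizing problem with supplier selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits two formulations of the multi-item inventory lot-sizing
problem with supplier selection. C\'ardenas-Barr\'on, Melo and Santos showed
that the projection of the facility location formulation is governed by the
$(l,S_j)$-inequalities, so that adding these inequalities to the standard
formulation yields the facility location bound. Their proof combines linear
programming duality, total unimodularity and three lemmas on dual solutions.
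We replace all of these by one exchange argument: each purchase is first
allocated as early as possible, and any surplus is then postponed to the next
period with a deficit. The argument shows that the least unmet demand of an
item equals the largest violation of its $(l,S_j)$-inequalities. The equality
of the bounds and the correspondence between most violated inequalities follow
in a few lines each.
\end{abstract}

\section{Introduction}

A buyer with several items to procure and several suppliers to choose from must
decide when to order, from whom, and how much. In the multi-item inventory
lot-sizing problem with supplier selection (MIILSPSS), demands are known,
orders are uncapacitated, and the buyer pays purchasing, transaction and
holding costs. The natural mixed integer program for this problem has a weak
linear relaxation, which can be strengthened by adding either variables or
inequalities. Our subject is why the two remedies give the same bound.

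For a single item and a single supplier, \citet{KB77} show that the linear
relaxation of a facility location formulation solves the problem.
\citet{BVW84} describe the convex hull of solutions by the
$(l,S)$-inequalities and also examine the facility location formulation.
\citet{HWK91} give another proof of the convex hull description by means of a
dual algorithm. \citet{RW93} project the multicommodity formulation of general
uncapacitated fixed charge networks and obtain the dicut collection
inequalities.

For several items and suppliers, \citet{BL05} formulate the MIILSPSS and solve
it by enumeration and by a heuristic. \citet{CMS20} prove that it is NP-hard
and introduce a facility location formulation and the $(l,S_j)$-inequalities.
Their main theoretical result, which we call the projection theorem, consists
of their Theorems 10 and 11 and Corollary 12. It states that each
$(l,S_j)$-inequality arises from projecting the facility location formulation,
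that most violated projected inequalities correspond to most violated
$(l,S_j)$-inequalities, and that the two linear relaxation bounds therefore
agree.

The proof of \citet{CMS20} dualizes a transportation system, applies two
criteria for total unimodularity to obtain integer dual solutions, and brings
these solutions into $(l,S_j)$ form with three lemmas. Two other routes are
open with classical tools. The max-flow min-cut theorem \citep{FF62} can stand
in for duality and unimodularity, after which one must still reduce arbitrary
cuts to those given by initial intervals of periods. Alternatively, one can
split each period into one subperiod per supplier and deduce the equality of
the bounds from the convex hull theorem of \citet{BVW84}. Each route obtains
the facility location variables from a duality or convex hull theorem.

\subsection{Main contributions and organization}

We prove the projection theorem by finding the facility location variables
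directly. The whole argument is the proof of Theorem~\ref{thm:main}. It changes
at most two variables at a time, and the only outside fact it uses is that a
linear function attains its minimum on a nonempty compact set. No duality
theorem, integrality property, augmenting path or analysis of cuts is needed.

The contribution is the proof, and two of its ingredients are borrowed. The
sums of minima in \eqref{eq:alpha} come from the usual separation procedure for
the $(l,S)$-inequalities, as adapted by \citet[Section 3.2.1]{CMS20}. Packing
the rows of a matrix to the left and then shifting entries from an overfull
column to an underfull one is the method of \citet{Rys57} for zero-one matrices
with given row and column sums; see also \citet{Kra96}. We are not aware of an
earlier use of that method for this projection.

Section~\ref{sec:problem} states the problem and, for completeness, proves that
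it is NP-hard. Section~\ref{sec:formulations} recalls the extended formulation
and the inequalities. Section~\ref{sec:projection} proves the projection
theorem, and Section~\ref{sec:conclusions} concludes.

\section{Problem definition and standard formulation}
\label{sec:problem}

We keep the notation of \citet{CMS20}. There are finite nonempty sets $I$ of
items and $J$ of suppliers, and periods $T=\{1,\ldots,NT\}$. Item $i$ has
demand $d^i_t$ in period $t$, unit holding cost $H_i$ per period, and unit
price $P_{ij}$ at supplier $j$. Each period in which supplier $j$ is used costs
$O_j$. All data are nonnegative. We write $d^i_{tl}=\sum_{k=t}^{l}d^i_k$, so
that $d^i_{t,t-1}=0$.

Let $x^{ij}_t$ be the quantity of item $i$ bought from supplier $j$ in period
$t$, and let $y^j_t$ indicate an order to $j$ in period $t$. The standard
formulation \citep{BL05} is
\begin{align}
\min\ & f(x,y)=\sum_{i,j,t}P_{ij}x^{ij}_t+\sum_{j,t}O_jy^j_t
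 +\sum_{i,l}H_i\Big(\sum_{j}\sum_{t\le l}x^{ij}_t-d^i_{1l}\Big)
 \label{std:obj}\\
& \sum_{j}\sum_{t\le l}x^{ij}_t\ge d^i_{1l},
 \qquad\text{for } i\in I,\ l\in T, \label{std:dem}\\
& 0\le x^{ij}_t\le My^j_t,
 \qquad\text{for } i\in I,\ j\in J,\ t\in T, \label{std:setup}\\
& y^j_t\in\{0,1\},\qquad\text{for } j\in J,\ t\in T. \label{std:int}
\end{align}
Constraints \eqref{std:dem} forbid backlogging, and constraints
\eqref{std:setup} allow a purchase only when an order is placed. As orders are
uncapacitated, $M\ge d^i_{1,NT}$ for every item $i$. In all linear relaxations,
\eqref{std:int} is replaced by $0\le y^j_t\le1$.

\subsection{NP-hardness}

\citet[Theorem 1]{CMS20} observe that the one-period problem contains
uncapacitated facility location. Composing this observation with the standard
reduction from vertex cover \citep[see][]{CNW90} gives the following proof, for
which we claim no novelty. The later sections do not depend on it.

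\begin{theorem}
The MIILSPSS is NP-hard, even with one period and all data in $\{0,1\}$.
\end{theorem}
\begin{proof}
Computing the minimum size of a vertex cover of a graph is NP-hard
\citep{Kar72}. Given a graph, take one period, a supplier with transaction cost
one for each vertex, and an item with demand one and no holding cost for each
edge. An edge has price zero at its endpoints and price one elsewhere. A vertex
cover $C$ gives a plan of cost $|C|$. Conversely, a plan that orders from the
set $C$ costs at least $|C|$ plus the number of edges with no endpoint in $C$.
Adding one endpoint of each such edge to $C$ gives a cover whose size is at
most that cost. Hence the two optimal values coincide.
\end{proof}

\section{Extended formulation and valid inequalities}
\label{sec:formulations}

This section recalls the two strengthenings to be compared, the extended
formulation in Subsection~\ref{sec:fl} and the inequalities in
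Subsection~\ref{sec:ls}.

\subsection{Facility location formulation}
\label{sec:fl}

For $t\le k$, let $X^{ij}_{tk}$ be the part of the purchase $x^{ij}_t$ that is
reserved for period $k$. The facility location formulation is
\begin{align}
\min\ & \sum_{i,j}\sum_{t\le k}\big(P_{ij}+(k-t)H_i\big)X^{ij}_{tk}
 +\sum_{j,t}O_jy^j_t \label{fl:obj}\\
& \sum_{j}\sum_{t=1}^{k}X^{ij}_{tk}=d^i_k,
 \qquad\text{for } i\in I,\ k\in T, \label{fl:dem}\\
& 0\le X^{ij}_{tk}\le d^i_ky^j_t,
 \qquad\text{for } i\in I,\ j\in J,\ 1\le t\le k\le NT, \label{fl:setup}
\end{align}
together with \eqref{std:int}. The purchases are recovered as $x=\pi(X)$, where
$\pi(X)^{ij}_t=\sum_{k\ge t}X^{ij}_{tk}$. Under \eqref{fl:dem}, the stock in
parentheses in \eqref{std:obj} then equals
$\sum_j\sum_{t\le l<k}X^{ij}_{tk}$. Each $X^{ij}_{tk}$ occurs in this sum for
$k-t$ values of $l$, so the objective \eqref{fl:obj} equals $f(\pi(X),y)$.

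\subsection{The $(l,S_j)$-inequalities}
\label{sec:ls}

For an item $i$, a period $l$ and sets $S_j\subseteq L=\{1,\ldots,l\}$,
$j\in J$, the $(l,S_j)$-inequality is
\begin{equation}\label{eq:ls}
\sum_{j}\Big(\sum_{t\in L\setminus S_j}x^{ij}_t
 +\sum_{t\in S_j}d^i_{tl}\,y^j_t\Big)\ge d^i_{1l}.
\end{equation}
At a given point $(x,y)$, put
\begin{equation}\label{eq:alpha}
\alpha^i_l=\sum_{j}\sum_{t\le l}\min\{x^{ij}_t,\ d^i_{tl}\,y^j_t\},
\qquad
v^i=\max\Big\{0,\ \max_{l\in T}\,(d^i_{1l}-\alpha^i_l)\Big\}.
\end{equation}
The smallest left-hand side of \eqref{eq:ls} over all choices of the sets $S_j$
is $\alpha^i_l$. Thus $v^i$ is the largest violation of an $(l,S_j)$-inequality
of item $i$, and $v^i=0$ exactly when all of them hold.

\section{On the projection of the extended formulation}
\label{sec:projection}

In this section we give the exchange argument and then read off the projection
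theorem.

Fix any $(x,y)\ge0$ and one item, whose index we omit. An \emph{allocation} is
a vector $X=(X^j_{tk})_{j\in J,\ 1\le t\le k\le NT}$ such that
\[
0\le X^j_{tk}\le d_ky^j_t
\qquad\text{and}\qquad
\sum_{k\ge t}X^j_{tk}\le x^j_t
\]
for all indices. It delivers $D_k=\sum_j\sum_{t=1}^{k}X^j_{tk}$ to period $k$.
We call it \emph{surplus-free} if $D_k\le d_k$ for every $k$, and in that case
its \emph{shortage} is $\sum_k(d_k-D_k)$.

\begin{theorem}\label{thm:main}
The minimum shortage of a surplus-free allocation is $v$.
\end{theorem}
\begin{proof}
Every allocation satisfies
\begin{equation}\label{eq:prefix}
\sum_{k=t}^{l}X^j_{tk}\le\min\{x^j_t,\ d_{tl}\,y^j_t\},
\qquad\text{for } j\in J,\ t\le l,
\end{equation}
and hence $\sum_{k\le l}D_k\le\alpha_l$ for every $l$. A surplus-free
allocation therefore has shortage at least $v$.

For the converse, call an allocation \emph{admissible} if
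\[
s_l:=v+\sum_{k\le l}(D_k-d_k)\ge0,\qquad\text{for } l=0,\ldots,NT.
\]
The allocation that uses each purchase as early as possible,
\[
X^j_{tk}=\min\{x^j_t,\ d_{tk}\,y^j_t\}-\min\{x^j_t,\ d_{t,k-1}\,y^j_t\},
\]
attains equality throughout \eqref{eq:prefix}. It has $s_0=v$ and
$s_l=v+\alpha_l-d_{1l}\ge0$ for $l\in T$, so it is admissible. The admissible
allocations thus form a nonempty compact set. Choose one that minimizes
$\sum_l s_l$. It suffices to show that it is surplus-free, since $s_{NT}\ge0$
then says that its shortage is at most $v$.

Suppose that $D_a>d_a$ for some period $a$. Let $b$ be the first period after
$a$ with $D_b<d_b$, or $b=NT+1$ if there is none. Then
\[
s_l\ge s_a>s_{a-1}\ge0,\qquad\text{for } a\le l<b.
\]
If $b=NT+1$, decrease some positive $X^j_{ta}$ by $\varepsilon$. Otherwise
$d_b>D_b\ge0$, and $d_a>0$ because $d_a=0$ would force $D_a=0$. Since
$D_a/d_a>1>D_b/d_b$, some $j\in J$ and $t\le a$ satisfy
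\begin{equation}\label{eq:key}
0\le\frac{X^j_{tb}}{d_b}<\frac{X^j_{ta}}{d_a}\le y^j_t.
\end{equation}
Thus $X^j_{ta}$ is positive and $X^j_{tb}$ is strictly below its upper bound,
and we move $\varepsilon$ from $X^j_{ta}$ to $X^j_{tb}$. In both cases
$s_a,\ldots,s_{b-1}$ fall by $\varepsilon$ and the other $s_l$ do not change.
For small $\varepsilon>0$ the result is an admissible allocation, which
contradicts minimality.
\end{proof}

We now restore the item index. Let $Q_{FL}$ be the feasible set of the linear
relaxation of the facility location formulation, and let $Q_{STD+}$ be that of
the standard formulation with all inequalities \eqref{eq:ls} added. Denote the
optimal values by $\underline z_{FL}$ and $\underline z_{STD+}$. The first
assertion below is Corollary 12 of \citet{CMS20}.

\begin{corollary}\label{cor:bounds}
We have $\underline z_{STD+}=\underline z_{FL}$. Moreover, the image of
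$Q_{FL}$ under $(X,y)\mapsto(\pi(X),y)$ consists of the points of $Q_{STD+}$
with no final stock, that is, with $\sum_{j,t}x^{ij}_t=d^i_{1,NT}$ for all $i$.
\end{corollary}
\begin{proof}
Let $(X,y)\in Q_{FL}$ and $x=\pi(X)$. For each item, $X$ gives a surplus-free
allocation with shortage zero, so $v^i=0$ by Theorem~\ref{thm:main}. Hence
\eqref{eq:ls} holds, including the case \eqref{std:dem} in which all $S_j$ are
empty. Also $0\le x^{ij}_t\le d^i_{t,NT}\,y^j_t\le My^j_t$. Thus $(x,y)$ is a
point of $Q_{STD+}$ with the same cost, and it has no final stock by
\eqref{fl:dem}.

Conversely, let $(x,y)\in Q_{STD+}$. Every $v^i$ is zero, so
Theorem~\ref{thm:main}, applied to each item, gives $(X,y)\in Q_{FL}$ with
$\pi(X)\le x$. Its cost is $f(\pi(X),y)\le f(x,y)$, as the costs are
nonnegative. If $x$ has no final stock, then $\pi(X)$ and $x$ have the same sum
of entries, so $\pi(X)=x$.
\end{proof}

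It remains to treat the statements about individual inequalities. The
\emph{projected inequalities} of \citet[inequality (22)]{CMS20} are those of
the form $\sum_iG^i\ge0$, where
\[
G^i=\sum_{j,t}\theta^{ij}_tx^{ij}_t
 +\sum_j\sum_{t\le k}\gamma^{ij}_{tk}d^i_ky^j_t+\sum_k\phi^i_kd^i_k
\]
and the multipliers satisfy, for all $i$, $j$ and $t\le k$,
\begin{equation}\label{eq:mult}
\theta^{ij}_t+\gamma^{ij}_{tk}+\phi^i_k\ge0,\qquad
\theta^{ij}_t\ge0,\qquad \gamma^{ij}_{tk}\ge0,\qquad \phi^i_k\ge-1.
\end{equation}
The last condition is their normalization. Parts (a) and (b) below give their
Theorems 10 and 11, and the multipliers used for (a) are theirs.

\begin{corollary}\label{cor:violated}
\textup{(a)} Each $(l,S_j)$-inequality is a projected inequality.

\noindent\textup{(b)} At any point $(x,y)\ge0$, the minimum of $G^i$ subject to
\eqref{eq:mult} is $-v^i$. Consequently, in every most violated projected
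inequality, item $i$ contributes exactly $v^i$ to the violation. One such
inequality is obtained by summing a most violated $(l,S_j)$-inequality for each
item with $v^i>0$.
\end{corollary}
\begin{proof}
(a) Set $\phi^i_k=-1$ for $k\le l$, $\theta^{ij}_t=1$ for
$t\in L\setminus S_j$, and $\gamma^{ij}_{tk}=1$ for $t\in S_j$ and
$t\le k\le l$. With all other multipliers zero, \eqref{eq:mult} holds and the
projected inequality is \eqref{eq:ls}.

(b) By Theorem~\ref{thm:main}, item $i$ has a surplus-free allocation $X$ with
shortage $v^i$. For any multipliers satisfying \eqref{eq:mult},
\[
G^i\ \ge\ \sum_j\sum_{t\le k}(\theta^{ij}_t+\gamma^{ij}_{tk})X^{j}_{tk}
 +\sum_k\phi^i_kd^i_k
\ \ge\ \sum_k\phi^i_k\,(d^i_k-D_k)\ \ge\ -v^i.
\]
If $v^i>0$, equality is attained by applying (a) to a most violated
$(l,S_j)$-inequality. If $v^i=0$, it is attained by zero multipliers. The
remaining assertions follow because \eqref{eq:mult} constrains each item
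separately.
\end{proof}

\section{Final conclusions}
\label{sec:conclusions}

We have derived the projection theorem for the MIILSPSS from two observations.
The $(l,S_j)$-inequalities say that the earliest possible allocation never
falls behind cumulative demand. A surplus can then always be postponed to a
later deficit, because by \eqref{eq:key} an order that covers a larger fraction
of the earlier demand has room in the later period.

Theorem~\ref{thm:main} involves no costs, allows zero demands and leaves $y$
unchanged. The equality of the bounds therefore holds, with the same proof, for
nonnegative time-dependent costs and under any further constraints on $y$
alone, such as a limit on the number of suppliers used in a period.

\end{document}
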